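# Three Critical Exponents in the Uniform Central Limit Theorem for Planar Linear Random Fields

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\xi_r$, $r\in\mathbb Z^2$, be independent, with a common distribution function $F$ of mean $0$ and variance $1$. For a real array $\mathbf a\in\ell^2(\mathbb Z^2)$, form the field $X_j=\sum_r a_{j+r}\xi_{-r}$. Its sum over a finite set $\Gamma\subset\mathbb Z^2$ is
$$S=\sum_r b_r\xi_{-r},\qquad b_r=\sum_{j\in\Gamma}a_{j+r},$$
and has variance $\sigma^2=\sum_r b_r^2$. When $\sigma>0$, write $G$ for the distribution function of $S/\sigma$, and let $\Phi$ be the standard normal one.

Mallik and Woodroofe [14] proved two limit theorems that are uniform in $\mathbf a$ and $\Gamma$. For arbitrary regions, $G\to\Phi$ as $\sigma/\|\mathbf a\|_1\to\infty$. For rectangles parallel to the axes, $\sigma/\|\mathbf a\|_2\to\infty$ is enough. The question here is which norm other shapes require.

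Fix a compact convex set $K\subset\mathbb R^2$ with interior, and put
$$\Gamma_{t,y}=(tK+y)\cap\mathbb Z^2,\qquad t\ge1,\ y\in\mathbb R^2 .$$
Let $\mathcal U(K)$ be the set of $p\in[1,\infty]$ for which $\sup_z|G(z)-\Phi(z)|\to0$ as $\sigma/\|\mathbf a\|_p\to\infty$, uniformly in $\mathbf a$, $t$, $y$ and $F\in\mathcal H$. Here $\mathcal H$ is any class of innovation laws with uniformly integrable squares. The main result is that, if $\partial K$ is piecewise $C^2$, then
$$
\mathcal U(K)=\begin{cases}
[1,\infty]&\text{if $K$ is a polygon whose slopes are all rational,}\\
[1,2)&\text{if $K$ is a polygon with an irrational slope,}\\
\{1\}&\text{if $K$ is not a polygon.}
\end{cases}\tag{1}
$$
Vertical sides count as rational.

Thus the exponent $1$ in the first theorem of [14] cannot be raised, even for discs. The second theorem is false for squares turned through $30^\circ$, but becomes true for them when $2$ is replaced by any smaller exponent. The failure at $p=2$ is also measured. For a square turned through almost any angle, the size of $\sigma/\|\mathbf a\|_2$ needed to force normality is $\log t$, up to a factor $(\log\log t)^2$. The counterexamples use arrays that depend on $t$, so they concern uniformity and not a single fixed field.

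The one-dimensional theorem is Ibragimov's [7]. For a union of $\ell$ rectangles, [14] requires $\sigma/(\sqrt\ell\,\|\mathbf a\|_2)\to\infty$, and the same condition on $\ell$ appears in [5]. For a tilted square, $\ell$ has order $t$. General regions are treated in [4] under summable dependence, and dilated regions in [12] for a fixed, regularly varying array.

Several tools below are borrowed. The decomposition into cones is that of Brion [2] and Barvinok [1], and averaging over translations goes back to Kendall [9]. Logarithmic growth caused by small denominators is familiar from Kesten [10] and Dolgopyat and Fayad [3]. Podkorytov found that rational and irrational polygons differ in their Lebesgue constants; see [13]. Functions that equal one off a small set and have small Fourier coefficients are classical in the study of sets of uniqueness for $\ell^p$, as in Katznelson [8]. The main work here is to construct such a function whose exceptional set lies where a given Dirichlet kernel is large.

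## 2 Generalities

Let $\rho=\max_r|b_r|/\sigma$. By [14, Proposition 1], $\sup|G-\Phi|\to0$ as $\rho\to0$, uniformly in $\mathbf a$, $\Gamma$ and $F\in\mathcal H$.

Conversely, fix a non-normal $F$ and a sequence of pairs $(\mathbf a,\Gamma)$ with $\rho$ bounded away from zero. Every subsequential limit of $S/\sigma$ has a nonzero multiple of $\xi_0$ as an independent summand. By Cramér's decomposition theorem, no such limit is normal. So $p\in\mathcal U(K)$ if and only if $\rho\to0$ uniformly as $\sigma/\|\mathbf a\|_p\to\infty$.

Write $e(\theta)=e^{2\pi i\theta}$, $\langle\theta\rangle$ for the distance from $\theta$ to $\mathbb Z$, and $p'$ for the exponent conjugate to $p$. Positive constants $c,C$ may depend on $K$. On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, let
$$A(x)=\sum_\nu a_\nu e(-\nu\cdot x),\qquad D(x)=\sum_{\nu\in\Gamma}e(\nu\cdot x).$$
Then $b_r=\int A(x)D(x)e(r\cdot x)\,dx$ and $\sigma=\|AD\|_{L^2}$.

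**Proposition 1.** *(a) If $Y$ is a bounded function on $\mathbb T^2$ and $\delta\ge0$, then*
$$\rho\le\Big\|\frac{D-Y}{\delta+|D|}\Big\|_{L^2}\Big(1+\delta\frac{\|\mathbf a\|_2}{\sigma}\Big)+\|\hat Y\|_{p'}\frac{\|\mathbf a\|_p}{\sigma}.$$

*(b) Let $\kappa>0$, and let $\epsilon$ be the measure of $\{|D|\ge\kappa\}$. Then $\rho\le\sqrt\epsilon+\kappa\|\mathbf a\|_2/\sigma$. If $\epsilon>0$, some array has $\sigma\ge\kappa\|\mathbf a\|_2$ and $\rho\ge\sqrt\epsilon$.*

*Proof.* For (a), write $D=(D-Y)+Y$ in the formula for $b_r$. Use the Schwarz inequality on the first part, and Parseval's identity and Hölder's inequality on the second.

The bound in (b) is the case $\delta=0$, $Y=D1_{\{|D|<\kappa\}}$. For the example take $A=1_{\{|D|\ge\kappa\}}/D$. Its coefficients are real, because $D(-x)=\overline{D(x)}$. Moreover $b_0=\sigma^2=\epsilon$ and $\|\mathbf a\|_2\le\sqrt\epsilon/\kappa$. ◇

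## 3 Arcs

**Proposition 2.** *Suppose that $\partial K$ contains a $C^2$ arc with nonzero curvature. For large $t$ there is an array for which, on $\Gamma_{t,0}$,*
$$\rho\ge c\qquad\text{and}\qquad \sigma\ge c\,t^{1-1/p}\|\mathbf a\|_p\quad(1\le p\le\infty).$$
*Hence $\mathcal U(K)=\{1\}$.*

*Proof.* After a reflection, part of the upper boundary of $K$ is the graph of a function $f$ with $c\le|f''|\le C$. Take its domain $I$ to be a closed interval interior to the projection of $K$.

Let $h\ne0$ be an even Schwartz function whose Fourier transform is nonnegative and supported in $1/10\le|\theta|\le1/5$. Then $h\ge c$ on $[-1,1]$. Put
$$g_{m,i}=1_I(m/t)\,h\big(i-tf(m/t)\big),\qquad a_{m,i}=g_{m,i}-g_{m,i-1}.$$
Clearly $\|\mathbf a\|_p\le Ct^{1/p}$. The sum of $a_{m,i}$ over a column of $\Gamma$ telescopes. For $m\in tI$, the top of the column contributes at least $c$ and the bottom contributes $o(1)$. So $\sigma\ge b_0\ge ct$.

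For $|x_2|\le1/2$, Poisson summation gives
$$A(x)=(1-e(-x_2))\,\hat h(x_2)\sum_{m\in tI}e\big(-mx_1-x_2tf(m/t)\big).$$
Van der Corput's test [6, Theorem 2.2] bounds an exponential sum of length $N$ by $O(N\lambda^{1/2}+\lambda^{-1/2})$ when the second derivative of its phase has exact order $\lambda$. On the support of $\hat h$ we have $\lambda=1/t$, so the last sum is $O(\sqrt t)$. Also $\|(1-e(-x_2))D\|_{L^2}^2$ is twice the number of columns of $\Gamma$. Therefore $\sigma\le Ct$ and $\rho\ge c$.

Finally, $1\in\mathcal U(K)$ because $\rho\le\|\mathbf a\|_1/\sigma$. ◇

The case $p=2$ shows that $\sqrt\ell$ is the correct order in the condition of [14] for unions of rectangles.

## 4 Polygons

From now on $K$ is a convex polygon. For each slope $\alpha$ of a non-vertical side, let $q_j'/q_j$, $j\ge1$, be the convergents of $\alpha$, beginning with $\lfloor\alpha\rfloor/1$. Put
$$u_0=(0,-1),\qquad u_j=(q_j,q_j'),\qquad \lambda_\alpha(z)=z_2-\alpha z_1 .$$
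The following standard facts [11] hold for $j\ge1$, as long as the convergents exist:
$$u_{j+2}=d_ju_{j+1}+u_j,\qquad \det(u_j,u_{j+1})=(-1)^{j+1},\qquad|\lambda_\alpha(u_j)|\le1/q_{j+1}.\tag{2}$$
The $d_j$ are positive integers, so $q_{j+2}\ge2q_j$. If $\alpha$ is irrational, then
$$|\lambda_\alpha(\nu)|\ge|\lambda_\alpha(u_j)|>\frac1{2q_{j+1}}\qquad\text{for }0\ne\nu\in\mathbb Z^2,\ |\nu_1|<q_{j+1}.\tag{3}$$

Let $n_\alpha$ be the number of convergents if $\alpha$ is rational, and the least $j$ with $q_j\ge t$ otherwise. Put
$$n=n(t)=\max_\alpha n_\alpha .$$
Call $u_0,\dots,u_{n_\alpha}$ the *chain* of $\alpha$. A *pair* $\gamma=(u,u')$ consists of two consecutive vectors of a chain. There are $O(n)$ pairs, and each is a basis of $\mathbb Z^2$. Set
$$g_\gamma(x)=(1-e(u\cdot x))(1-e(u'\cdot x)),\qquad H_\gamma=1/|g_\gamma|.$$

Each slope belongs to one or two sides. Give their endpoints $V$ signs $s_V$: plus on the left and minus on the right of an upper side, and the reverse on a lower side.

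**Lemma 1.** *The kernel of $\Gamma_{t,y}$ is $D=P_0+\sum_\gamma P_\gamma/g_\gamma$, where $\|\hat P_0\|_1\le C$ and, for $\gamma=(u,u')$ in the chain of $\alpha$,*
$$P_\gamma(x)=\det(u,u')\sum_Vs_V\,e(V^\gamma\cdot x),\qquad V^\gamma\in\mathbb Z^2\cap\big(V+[0,1]u+[0,1]u'\big).$$
*Here $V$ runs over the endpoints of the sides of $tK+y$ with slope $\alpha$, each moved by a bounded amount that does not depend on $\gamma$.*

*Proof.* Enlarge and shift the polygon slightly, keeping $\Gamma$ unchanged, so that none of the lines used below contains a lattice point. Then $1_\Gamma$ is a signed sum of the indicators of the vertical half-strips below the sides.

Replace each side of slope $\alpha$ by the segment parallel to $u_{n_\alpha}$ with the same left endpoint and the same horizontal extent. A rational side is unchanged. For an irrational side, put $q=q_{n_\alpha}$. The region between the two segments has horizontal length $O(q)$ and vertical width $O(1/q)$. It meets $O(1)$ lattice lines parallel to $u_{n_\alpha}$, each in $O(1)$ lattice points. These points give $P_0$.

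Each new half-strip is the difference of two cones spanned by $u_0$ and $u_{n_\alpha}$, with apexes at its two endpoints. The indicator of such a cone is the sum, with signs $\det(u_j,u_{j+1})$, of the indicators of the cones spanned by $u_j,u_{j+1}$ for $0\le j<n_\alpha$. The lattice points of the cone with apex $V$ spanned by $\gamma$ have generating function $e(V^\gamma\cdot x)/g_\gamma(x)$.

All these cones lie in translates of one pointed cone, so their generating series converge on a common open set of complex $x$. The identity follows by analytic continuation. ◇

Put $\omega_\alpha(x)=\sum_Vs_Ve(V\cdot x)$ for $x\in\mathbb R^2$, using either the true or the moved endpoints. For large $t$ there are vectors $W_1,W_2,W_3$ with
$$|W_i|\ge ct,\qquad|\omega_\alpha(x)|\ge c\prod_{i=1}^3\langle W_i\cdot x\rangle .\tag{4}$$
For one side, take each $W_i$ to be the difference of its endpoints. For two sides, $\omega_\alpha=z_1-z_2+z_3-z_4$ with $z_i=e(V_i\cdot x)$, and
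$$|z_1-z_2|\,|z_2-z_3|\,|z_1+z_3|=\big||z_1-z_2+z_3|^2-1\big|\le4|\omega_\alpha|.$$
Since $2|z_1+z_3|\ge|z_1^2-z_3^2|$, the vectors $V_1-V_2$, $V_2-V_3$ and $2(V_1-V_3)$ will do.

The rational case is now a simple extension of the differencing argument in [14].

**Proposition 3.** *If all slopes of the polygon $K$ are rational, then $\mathcal U(K)=[1,\infty]$.*

*Proof.* The chains do not depend on $t$. Let $h:\mathbb T\to[0,1]$ be smooth, vanish near $0$, and equal $1$ outside an arc of length $\epsilon$. Take $Y=D\prod_uh(u\cdot x)$, with the product over all chain vectors. By Lemma 1, $\|\hat Y\|_1\le C_\epsilon$. Proposition 1(a) with $\delta=0$ gives $\rho\le C\sqrt\epsilon+C_\epsilon\|\mathbf a\|_\infty/\sigma$. ◇

## 5 Irrational Slopes

In the rest of the paper $K$ has an irrational slope, so $n\to\infty$ with $t$. Assume that $t$ is large, and put $L=\log n$.

**Proposition 4.** *Let $K$ be a convex polygon with an irrational slope.*

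*(a) Uniformly in $y$ and in large $t$, $\rho\to0$ as $\sigma/(nL^2\|\mathbf a\|_2)\to\infty$.*

*(b) For every large $t$ there are $y$ and $\mathbf a$ with $\sigma\ge cn\|\mathbf a\|_2$ and $\rho\ge c$.*

*Proof.* For a pair $(u,u')$, the point $(u\cdot x,u'\cdot x)$ is uniformly distributed on $\mathbb T^2$. Hence
$$\int\min(H_\gamma,M)\le C\log^2M,\qquad M\ge2.\tag{5}$$
By Lemma 1, the set $\{|D|\ge M\}$ has measure at most $Cn\log^2M/M$. Part (a) follows from Proposition 1(b).

For (b), let $\varphi(x)=\int_{tK}e(x\cdot z)\,dz$. With $x$ fixed, $e(-x\cdot y)D(x)$ is a periodic function of $y$, and its Fourier coefficients are $\varphi(x+\nu)$, $\nu\in\mathbb Z^2$. So
$$\int_{[0,1]^2}|D(x)|\,dy\ge\max_\nu|\varphi(x+\nu)|,\qquad\int_{[0,1]^2}|D(x)|^2dy=\sum_\nu|\varphi(x+\nu)|^2 .\tag{6}$$

Give the sides directions $v=(1,\alpha)$ or $v=(0,1)$. Treat the latter as having the single convergent vector $v$, with denominator $1$. Call a power of two $N\in[1,t]$ *active* for $v$ if it is within a factor $n^{10}$ of some $q_j$. Let $\tau$ be the largest number of active $N$ for any direction. Then $cn\le\tau\le CnL$. The maximum is attained at an irrational slope, since a rational direction has only $O(L)$ active values.

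*The sum in (6).* We claim that, for $M\ge\tau$,
$$\Big|\Big\{x\in\mathbb T^2:\sum_\nu|\varphi(x+\nu)|^2\ge M^2\Big\}\Big|\le\frac{C\tau}M+o(1).\tag{7}$$
By the divergence theorem, $|\varphi|\le C\sum_vm_v$, where $m_v(x)=|x|^{-1}\min(t,|v\cdot x|^{-1})$. Discard those $x$ for which $\langle u\cdot x\rangle<n^{-2}$ for some chain vector $u$. They have measure $O(1/n)$ in $\mathbb T^2$. It is then enough to bound the integral of $\min(1,m_v^2/M^2)$ over the remaining $x\in\mathbb R^2$.

The unit disc contributes $o(1)$. Each shell $N\le|x|<2N$ contributes $O(1/M)$, and the shells with $N>t$ together contribute $O(M^{-2})$.

If $N\le t$ is inactive, there is a $j$ with $N>n^{10}q_j$ such that either $N<n^{-10}q_{j+1}$ or $u_j$ is parallel to $v$. By (2), $|u_j\cdot x-q_jv\cdot x|\le2n^{-10}$ on the shell. So $|v\cdot x|\ge1/(2n^2q_j)$ there, and the shell contributes $O(n^2q_j/N)$. These contributions add up to $o(1)$, which proves (7).

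*The maximum in (6).* Let $v=(1,\alpha)$ attain $\tau$. Let $\mathcal N$ consist of the powers of two $N\in[1,t/n^2]$ for which
$$n^{-1/2}q_j\le N\le n^{-1/4}q_j\quad\text{for some }j.\tag{8}$$
Boundedly many dyadic multiples of the interval in (8), the same for every $j$, cover $[n^{-10}q_j,n^{10}q_j]$. The restriction on the range of $N$ costs $O(L)$ values. Hence $c\tau\le\#\mathcal N\le\tau$.

For $N\in\mathcal N$ consider the parallelograms
$$\Pi_N=\{x:N\le x_2<2N,\ 1\le N\tau\,v\cdot x\le2\}.$$
They are disjoint and have area $1/\tau$. Each $W_i\cdot x$ in (4) varies by at least $1$ along one of the edges of $\Pi_N$. So $|\omega_\alpha|\ge c$ on at least half of $\Pi_N$. Integrating first in $z_2$ gives
$$\varphi(x)=\sum_{\alpha'}\frac{\omega_{\alpha'}(x)}{4\pi^2x_2(x_1+\alpha'x_2)},$$
with the vertices of $tK$ as endpoints. The terms with $\alpha'\ne\alpha$ are bounded on $\Pi_N$. Thus $|\varphi|\ge c\tau$ on that half.

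Let $\Lambda(x)$ count the points of $x+\mathbb Z^2$ in these halves. Then $\int_{\mathbb T^2}\Lambda\ge c$, and
$$\int_{\mathbb T^2}\Lambda^2\le1+2\sum_{N\le N'}\sum_{\nu\ne0}|\Pi_N\cap(\Pi_{N'}+\nu)|.$$
Each intersection has area at most $N/(N'\tau)$. It is empty unless
$$|\nu_2|\le2N',\qquad|v\cdot\nu|=|\lambda_\alpha(\nu_2,-\nu_1)|\le2/(N\tau).\tag{9}$$

If the integer solutions of (9) span the plane, Pick's theorem bounds their number by a constant times the area of the region (9), that is, by $CN'/(N\tau)$. Each such $(N,N')$ contributes $O(\tau^{-2})$.

Suppose instead that the solutions are collinear and not all zero. Let $i$ be least with $|\lambda_\alpha(u_i)|\le2/(N\tau)$. By (3), every nonzero solution has $|\nu_2|\ge q_i$. Collinearity then gives $q_i\le2N'<q_{i+1}$. By (8), such an $N'$ is at least $n^{-1/2}q_{i+1}$, so there are $O(L)$ of them for each $N$.

Let $j$ be the index attached to $N$ in (8). By (3), $q_{i+1}>N\tau/4>q_j$, and hence $q_i\ge q_j\ge n^{1/4}N$. There are at most $4N'/q_i$ nonzero solutions, so $(N,N')$ contributes $O(n^{-1/4}/\tau)$.

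Altogether $\int\Lambda^2\le C$, and so $\Lambda\ge1$ on a set of measure at least $c$.

*Conclusion.* Take $M$ in (7) to be a large multiple of $\tau$. On a set of $x$ of measure at least $c$, the first integral in (6) is at least $c\tau$ and the second is at most $C\tau^2$. By the Paley–Zygmund inequality and Fubini's theorem, there is a $y$ for which $\{|D|\ge c\tau\}$ has measure at least $c$. Now apply Proposition 1(b). ◇

For almost every slope, and for every quadratic irrational, $\log q_j$ has exact order $j$ [11]. If $K$ has such a slope, $n(t)$ has exact order $\log t$. This gives the statement about tilted squares in Section 1.

## 6 Exponents Below Two

Proposition 1(a) will be applied with $Y=D^\circ Z$, where $D^\circ$ is a truncation of $D$. The function $Z$ will be close to $1$ on most of the torus, and its Fourier coefficients will be smaller than any prescribed power of $n$. The necessary cancellation comes from masses placed where $|D|$ is very large.

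Fix a large integer $k$. In this section $t$ is large in terms of $K$ and $k$, and constants may depend on $k$ unless the contrary is stated. Put
$$Q=n^{100k},\qquad w=2\lceil2\log_2Q\rceil,$$
$$M_0=nL^3,\qquad M_*=nL^5,\qquad M_l=nL^{10\cdot3^l}\quad(1\le l\le k).$$
Then $w=O(L)$, and $q_{j+w}\ge Q^2q_j$ for every irrational slope.

**Frequencies.** For a finite list $U$ of vectors, let $[U]$ be the set of their integer combinations with coefficients of modulus at most $Q$. For an irrational slope $\alpha$ and $i>w$, (2) and (3) give
$$|\lambda_\alpha(\nu)|\le4Q/q_i\le4/Q,\qquad q_{i-w}\le|\nu|\le q_{i'+w}\qquad\text{for }0\ne\nu\in[u_i,\dots,u_{i'}].\tag{10}$$
The upper bound on $|\nu|$ holds for all $i$.

Call trigonometric polynomials *separated* if a sum of frequencies, one from each, vanishes only when every summand does. The integral of their product is then the product of their integrals. Separation holds if nonzero frequencies of different factors always differ in length by a factor of at least $2$.

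Cut each chain into *blocks* of $w$ consecutive pairs, the last possibly shorter. There are $O(n/L)$ blocks, and a rational chain is a single block. Write $[B]$ for the set generated as above by the vectors of a block $B$.

Fix a slope $\alpha$ with $n_\alpha=n$. It is irrational, and from now on $u_j$, $q_j$ and $\omega$ refer to it. For $10w\le j\le n-10w$, put $J_j=[q_{j-2w},q_{j+2w}]$.

**Lemma 2.** *Let $z\in\mathbb R^2$. The set $z+[U]$ contains a vector with length in $J_j$ for at most $C(1+\#U)L^2$ indices $j$.*

*Proof.* Take $s$ such indices, mutually at least $5w$ apart. The lengths of the corresponding vectors increase by factors of at least $Q^2$, so their $2^s$ subset sums are distinct. Hence $2^s\le(s+1)(2sQ+1)^{\#U}$. Since $s\le n$, it follows that $s\le C(1+\#U)L$. ◇

Say that a block $B$ is *near* $j$ if $[B]$ contains a vector with length in $J_j$. By Lemma 2, each block is near $O(L^3)$ indices. So at least $n/2$ indices have only $O(L^2)$ near blocks. A greedy choice among these gives $cn/L^5$ indices that are mutually $20w$ apart and share no near block.

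From them select sets $\mathcal J_1<\dots<\mathcal J_k$, each of size $R=\lfloor n/L^6\rfloor$. Only these indices $j$ are used below.

**Large values of $D$.** Let $j\in\mathcal J_l$. The *height* of $su_j+s'u_{j+1}$ is $\max(|s|,|s'|)$. Call the chain vectors of height at most $n^{1/4}$ the *core vectors* of $j$. The pairs of core vectors form the *core* of $j$.

On the other chains $|\lambda_\alpha|$ is bounded below, so by (10) all core vectors belong to the chain of $\alpha$. By (2), the height of $u_i$ is nondecreasing, and grows at least like the Fibonacci numbers, as $i$ moves away from $\{j,j+1\}$. So the core consists of $O(L)$ consecutive pairs, all in blocks near $j$. Let
$$\Pi_j=\big\{x\in\mathbb R^2:\ \sqrt{M_l}\,u_j\cdot x\in[3,4],\ \ \sqrt{M_l}\,u_{j+1}\cdot x\in[1,2]\big\}.$$

**Lemma 3.** *On $\Pi_j$, every core vector satisfies $\langle u\cdot x\rangle\ge M_l^{-1/2}$, and*
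$$cM_l|\omega(x)|-n\le\Big|\sum_{\gamma\text{ in the core}}\frac{P_\gamma(x)}{g_\gamma(x)}\Big|\le CM_l .$$

*Proof.* Write $M=M_l$ and $\theta_i=u_i\cdot x$. For core vectors, $|\theta_i|\le6n^{-1/4}$.

By (2), for $i\ge j$ the $\theta_i$ are positive, with $\theta_{i+2}\ge\theta_{i+1}+\theta_i$. In the other direction, $\theta_{j-1}\le-M^{-1/2}$, the signs alternate, and $|\theta_{i-1}|>|\theta_{i+1}|$ for $i<j$. In particular $|\theta_i|\ge M^{-1/2}$ for all core vectors.

By Lemma 1, the sum over the core equals
$$\pm\frac{\omega(x)}{4\pi^2}\sum_i\frac{(-1)^{i-j}}{\theta_i\theta_{i+1}}+O(LMn^{-1/4}).$$
The terms with $i\ge j$ alternate and decrease in modulus. Their sum lies between $1/(\theta_j(\theta_j+\theta_{j+1}))\ge M/24$ and $1/(\theta_j\theta_{j+1})\le M/3$. The terms with $i=j-1,j-2,\dots$ also alternate and decrease, beginning with a positive one. Their sum lies in $[0,M/3]$. ◇

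**Cut-offs.** For $\gamma=(u,u')$, regard $\exp(-H_\gamma/M_0)$ as a function of $(u\cdot x,u'\cdot x)$. Its Lipschitz constant is $O(M_0)$. Let $\chi_\gamma$ be its Fejér mean of degree $\lfloor Q/2\rfloor$ in each variable. Using (5),
$$0\le\chi_\gamma\le1,\qquad|\chi_\gamma-e^{-H_\gamma/M_0}|\le Q^{-1/2},\qquad\int(1-\chi_\gamma)\le\frac C{nL}.\tag{11}$$
Consequently, for any set $\mathcal P$ of pairs,
$$\prod_{\gamma\in\mathcal P}\chi_\gamma\le n^{-48k}\qquad\text{wherever}\quad\sum_{\gamma\in\mathcal P}H_\gamma>M_*.\tag{12}$$

Let $\vartheta:\mathbb C\to[0,1]$ be smooth, with $\vartheta(z)=0$ for $|z|\le1/2$ and $\vartheta(z)=1$ for $|z|\ge1$. Put
$$D^\circ=P_0+\sum_\gamma P_\gamma\,\vartheta(M_*g_\gamma)/g_\gamma .$$
In its two variables, $\vartheta(M_*g_\gamma)/g_\gamma$ has $C^2$ norm $O(M_*^3)$. Therefore
$$\|\widehat{D^\circ}\|_1\le n^5,\qquad|D^\circ|\le C+C\sum_\gamma\min(H_\gamma,M_*).\tag{13}$$
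Also $D^\circ=D$ wherever all $H_\gamma\le M_*$.

**Masses.** Let $j\in\mathcal J_l$. In the coordinates $(u_j\cdot x,u_{j+1}\cdot x)$, convolve $M_l1_{\Pi_j}$ with the Fejér kernel on $\mathbb R^2$ whose transform is supported in $[-Q/2,Q/2]^2$. The result $\psi_j$ is a probability density, and
$$\|\psi_j-M_l1_{\Pi_j}\|_{L^1(\mathbb R^2)}\le Q^{-1/2}.\tag{14}$$
Its periodization $\Psi_j$ satisfies $0\le\Psi_j\le M_l$ and $\int\Psi_j=1$. Both $\Psi_j$ and $\Psi_j^2$ have their frequencies in $[u_j,u_{j+1}]$. Put $\Theta_j=1+\Psi_j$.

The masses must also avoid the zeros of $\omega$. Let $\zeta$ be the trapezoidal function on $\mathbb T$ equal to $1$ for $\langle\theta\rangle\le1/L$ and to $0$ for $\langle\theta\rangle\ge2/L$. Then $\|\hat\zeta\|_1\le3$ and $\|\hat\zeta\|_\infty\le3/L$. With the vectors of (4), write
$$\eta(x)=\prod_{i=1}^3\big(1-\zeta(W_i\cdot x)\big)=\int e(z\cdot x)\,\mu(dz).$$
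Here $\mu$ is a discrete signed measure of total variation at most $64$, and it does not depend on $j$. Expanding the product shows that $|\mu-\delta_0|$ gives mass $O(1/L)$ to any set of diameter less than $\min|W_i|$. Where $\eta\ne0$, (4) gives $|\omega|\ge cL^{-3}$.

The periodization of $\psi_j(x)e(z\cdot x)$ is the trigonometric polynomial
$$f_{j,z}(x)=\sum_\nu\hat\psi_j(\nu-z)e(\nu\cdot x),\qquad|f_{j,z}|\le\Psi_j .$$
Any two of its frequencies differ by an element of $[u_j,u_{j+1}]$. By (10), at most one of them satisfies $|\nu-z|<q_{j-w}/2$. Let $\Omega_{j,z}$ be the corresponding term, or $0$ if there is none. Then $|\Omega_{j,z}|\le1$ and $\Omega_{j,0}=1$. Every frequency $\nu$ of $\Omega_{j,z}-f_{j,z}$ satisfies
$$q_{j-w}/2\le|\nu-z|\le q_{j+w+1}.\tag{15}$$

Let $f_j$ and $\Omega_j$ be the integrals of $f_{j,z}$ and $\Omega_{j,z}$ against $\mu(dz)$. Thus $f_j$ is the periodization of $\psi_j\eta$. The Fourier coefficients of $\Omega_j-1$ have bounded $\ell^1$ norm. Each is $O(1/L)$, because $q_{j-w}\le t/Q^2$. Hence
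$$0\le f_j\le\Psi_j,\qquad|\Omega_j|\le64,\qquad\|\Omega_j-1\|_{L^2}\le CL^{-1/2}.\tag{16}$$

**The function $Z$.** Let $\chi_j$ be the product of the $\chi_\gamma$ over the blocks near $j$, and let $\chi_j'$ be the same product with the core of $j$ omitted. For $\mathbf j=(j_1,\dots,j_k)\in\mathcal J_1\times\dots\times\mathcal J_k$, let $\chi^{\mathbf j}$ be the product over the blocks near none of the $j_l$. Define
$$Z=R^{-k}\sum_{\mathbf j}\chi^{\mathbf j}\prod_{l=1}^k\big(\Omega_{j_l}\chi_{j_l}-f_{j_l}\chi_{j_l}'\big).\tag{17}$$

**Lemma 4.** *$\|Z\|_{L^2}\le L^C$ and $\big\|(D-D^\circ Z)/(1+|D|)\big\|_{L^2}\le CL^{-1/2}$.*

*Proof.* Expand (17) as $\sum_I(-1)^{\#I}Z_I$ over $I\subset\{1,\dots,k\}$. Here $Z_I$ is the average over $\mathbf j$ of
$$\prod_{\gamma\in\mathcal P}\chi_\gamma\ \prod_{i\in I}f_{j_i}\ \prod_{i\notin I}\Omega_{j_i},\tag{18}$$
and $\mathcal P$ consists of all pairs outside the cores of the $j_i$, $i\in I$.

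Let $\bar\Psi_i$ be the average of $\Psi_j$ over $\mathcal J_i$, so that $|Z_I|\le C\prod_{i\in I}\bar\Psi_i$. By (10), factors $\Psi_j$ or $\Psi_j^2$ with distinct $j$ are separated. Therefore
$$\Big\|\prod_{i\in I}\bar\Psi_i\Big\|_{L^2}^2\le\prod_{i\in I}(1+M_i/R),\tag{19}$$
which gives the first assertion.

By (11) and (16), $\|1-Z_\emptyset\|_{L^2}\le CL^{-1/2}$. By (12) and (13), $(D-D^\circ)Z_\emptyset/(1+|D|)=O(1/n)$ uniformly. It remains to bound $D^\circ Z_I/(1+|D|)$ for $I\ne\emptyset$. Let $l=\max I$.

In the factors $f_{j_i}$ of (18), replace $\psi_{j_i}$ by $\psi_{j_i}1_{\Pi_{j_i}}$. Then restrict (18) to the set where $\sum_{\mathcal P}H_\gamma\le M_*$. Since $\prod_I\Psi_{j_i}\le n^{2k}$, (12)–(14) show that these changes alter $D^\circ Z_I$ by $O(1/n)$ in $L^2$.

Where the modified term is nonzero, $x$ lies in $\Pi_{j_i}$ modulo $\mathbb Z^2$ for each $i\in I$, and $\eta\ne0$ at the corresponding point of $\Pi_{j_i}$. There (13) and Lemma 3 give
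$$|D^\circ|\le CnL^6,\qquad|D|\ge cM_lL^{-3}-C\sum_{1\le i<l}M_i-CM_*\ge\tfrac c2M_lL^{-3}.$$
By (19), the remaining squared norm is at most
$$C\Big(\frac{nL^9}{M_l}\Big)^2\prod_{i=1}^l\frac{M_i}R\le CL^{3+6l-5\cdot3^l}\le CL^{-6}.$$
This proves the second assertion. ◇

**Lemma 5.** *There are $c_0>0$ and $k_0$, depending only on $K$, such that $\|\hat Z\|_\infty\le n^{-c_0k}$ when $k\ge k_0$ and $t$ is large.*

*Proof.* Write each factor in (17) as $(\Omega_j-f_j)+\Delta_j$, where
$$\Delta_j=f_j(1-\chi_j')-\Omega_j(1-\chi_j).$$
Both summands are bounded by $C\Theta_j$. Expand $Z=\sum_TZ^T$, where $T$ is the set of $l$ for which $\Omega_{j_l}-f_{j_l}$ is chosen.

*Case 1: $\#T<k/2$.* We bound the $L^1$ norm of the term belonging to each $\mathbf j$.

Let $\beta$ be a multiple of a Fejér kernel on $\mathbb T$, of degree at most $n^{1/3}$, such that $0\le\beta\le C$, $\int\beta\le Cn^{-1/3}$, and $\beta(\theta)\ge1$ for $\langle\theta\rangle\le n^{-1/3}$. By (11),
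$$1-\chi_j\le n^{-1/7}+\sum_u\beta(u\cdot x),$$
where $u$ runs over the $O(L^3)$ vectors of the blocks near $j$.

On $\Pi_j$ the same bound holds for $1-\chi_j'$, with the core vectors omitted from the sum. Indeed, suppose that every remaining $u$ has $\langle u\cdot x\rangle\ge n^{-1/3}$. Then Lemma 3 gives $H_\gamma\le n^{1/3}M_l^{1/2}$ for each pair occurring in $\chi_j'$, and (11) applies.

So, apart from a function of $L^1$ norm at most $Q^{-1/2}$, $|\Delta_j|$ is at most a constant times a sum of $O(L^3)$ polynomials of the forms
$$n^{-1/7}\Theta_j,\qquad\beta(u\cdot x),\qquad\Psi_j\,\beta(u\cdot x)\ \text{ with $u$ not a core vector}.\tag{20}$$
Each of these is at most $C\Theta_j$ and has integral at most $n^{-1/13}$. For the third form, note that $u\cdot x$ varies by at least $n^{1/4}M_l^{-1/2}$ along an edge of $\Pi_j$. By (14), its integral is therefore $O(M_l^{1/2}n^{-1/4}n^{-1/3})$.

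Choose one polynomial (20) for each $l\notin T$. Attach to it a near block containing its vector $u$, taking $u=u_{j_l}$ for the first form. These blocks are distinct. If there are $m$ chains, at least $k/(2m)$ of the blocks lie in one chain. Discard the first two blocks of that chain, and keep every fourth of the attached blocks that remain. This leaves a set $T'$ of at least $k/(8m)-1$ values of $l$. For $l\notin T'$, bound the $l$th factor by $C\Theta_{j_l}$. Bound $\chi^{\mathbf j}$ by $1$.

The $k$ resulting polynomials are separated. Suppose first that the chosen chain is that of $\alpha$. By (10), its blocks near $j$ have all their indices within $4w$ of $j$. So the nonzero frequencies of the $l$th polynomial have lengths in $[q_{j_l-5w},q_{j_l+5w}]$, and separation follows.

Suppose next that the chain has another slope $\alpha'$, which must be irrational. A relation among the frequencies reads
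$$\sum_{l=1}^k\nu_l=-\sum_{l\in T'}\nu_l',$$
with $\nu_l\in[u_{j_l},u_{j_l+1}]$ and with $\nu_l'$ generated by the attached block. By (10), both $\lambda_\alpha$ and $\lambda_{\alpha'}$ are $O(1/Q)$ at this lattice vector, so it is zero. The length bounds in (10) then force every term to vanish.

Summing over the choices in (20) gives
$$\|Z^T\|_{L^1}\le L^Cn^{-(k/(8m)-1)/13}+n^{-k}.$$

*Case 2: $\#T\ge k/2$.* Fix $\nu\in\mathbb Z^2$. The $l$th factor is an integral against $\mu(dz_l)$. So it is enough to obtain a uniform bound for fixed $z_1,\dots,z_k$, with $f_{j_l,z_l}$ and $\Omega_{j_l,z_l}$ in place of $f_{j_l}$ and $\Omega_{j_l}$. Fix also the $j_l$ with $l\notin T$. Each of their factors has its frequencies in a translate of some $[U]$ with $\#U=O(L^3)$.

For a block $B$ put $\phi_B=1-\prod_{\gamma\in B}\chi_\gamma$. Then $0\le\phi_B\le1$, its frequencies lie in $[B]$, and $\int\phi_B\le C/n$ by (11). Expand
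$$\chi^{\mathbf j}=\sum_{\mathcal E}(-1)^{\#\mathcal E}\prod_{B\in\mathcal E}\phi_B,$$
where $\mathcal E$ runs over the sets of blocks near none of the $j_l$. This produces one term for each admissible $\mathcal E$ and $(j_l)_{l\in T}$. We estimate the size of a term, and then count the terms in which the frequency $\nu$ occurs.

Define the *span* of $B$ to be the interval from half the least to the greatest length of a nonzero vector in $[B]$. By (10), no point lies in more than $C_0$ spans, for a constant $C_0$. Among the spans of $\mathcal E$, choose one with the least right endpoint, delete all spans containing that endpoint, and repeat. This selects $s=s(\mathcal E)$ blocks with disjoint spans, and every span of $\mathcal E$ contains one of their right endpoints. It follows that $\#\mathcal E\le C_0s$, and that at most $(Cn/L)^s$ sets $\mathcal E$ have a given value of $s$.

The selected $\phi_B$ and the $\Theta_{j_l}$ are separated, because the spans are disjoint and no selected block is near any $j_l$. Bounding the other $\phi_B$ by $1$, we find that the term has $L^1$ norm at most $2^k(C/n)^s$.

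Now fix $\mathcal E$, and suppose that $\nu$ is a frequency of the term. Then
$$\sum_{l\in T}(\nu_l-z_l)\in z+[U],$$
where each $\nu_l-z_l$ satisfies (15) with $j=j_l$. Here $z$ and $U$ do not depend on $(j_l)_{l\in T}$, and $\#U\le C(1+\#\mathcal E)L^3$.

For $l=\max T$, the length of the left side lies in $J_{j_l}$. By Lemma 2, there are at most $C(1+\#\mathcal E)L^5$ possible values of $j_l$. Fix one. Then $\nu_l$ lies in a fixed translate of $[u_{j_l},u_{j_l+1}]$, so it can be moved to the right side by changing $z$ and adding two vectors to $U$. Repeat with the next largest $l$. In all, at most $(C(1+\#\mathcal E)L^5)^k$ choices of $(j_l)_{l\in T}$ contribute.

Combining the two estimates,
$$|\widehat{Z^T}(\nu)|\le CR^{-\#T}L^{5k}\sum_{s\ge0}(1+C_0s)^k(C/L)^s\le n^{-k/3}.$$
The two cases together prove the lemma. ◇

**Proposition 5.** *Let $K$ be a convex polygon with an irrational slope, and let $1\le p<2$. There are $C$ and $t_0$, depending only on $K$ and $p$, such that for all $t\ge t_0$, all $y$ and all $\mathbf a$ with $\sigma>0$,*
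$$\rho\le\frac C{\sqrt{\log n(t)}}+\frac{2\|\mathbf a\|_p}\sigma .$$

*Proof.* Let $Y=D^\circ Z$. Since $p'>2$, (13) and Lemmas 4 and 5 give
$$\|\hat Y\|_{p'}\le n^5\,\|Z\|_{L^2}^{2/p'}\,\|\hat Z\|_\infty^{1-2/p'}\le L^Cn^{5-c_0k(1-2/p')}.$$
Choose $k\ge k_0$ so that the exponent of $n$ is negative. Then $\|\hat Y\|_{p'}\le1$ for large $t$. Apply Proposition 1(a) with $\delta=1$, using Lemma 4 and $\|\mathbf a\|_2\le\|\mathbf a\|_p$. ◇

**Corollary.** *If $K\subset\mathbb R^2$ is a compact convex set with interior and with piecewise $C^2$ boundary, then $\mathcal U(K)$ is given by (1). For $p\notin\mathcal U(K)$, uniform convergence fails for every non-normal $F$.*

*Proof.* If $K$ is not a polygon, its boundary contains a $C^2$ arc with nonzero curvature, and Proposition 2 applies. Rational polygons are covered by Proposition 3.

Let $K$ be a polygon with an irrational slope. Since $n(t)\to\infty$, Proposition 4(b) excludes $p=2$, and hence every $p\ge2$. For $p<2$, Proposition 5 handles large $t$, and the bound $\rho\le\#\Gamma\,\|\mathbf a\|_p/\sigma$ handles any bounded range of $t$.

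In each failing case $\rho$ stays bounded away from zero, so the last assertion follows from Section 2. ◇
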